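\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Low Rank Matrix Completion with Dishonest Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online low-rank matrix completion with $M$ users, $N$ items and $T$ rounds, when up to $B$ unknown users collude and report arbitrary rewards. The mean rewards of the other users form a bounded matrix of rank $r$. We give an algorithm whose regret per user is
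\[
\poly(r,\log MNT)\cdot(1+B)^{1/4}\sqrt{T(1+N/M)}.
\]
It needs no incoherence, no bound on the condition number and no honest majority. The exponent $1/4$ is optimal: for every $\delta>0$ there is a constant rank at which every algorithm has regret $\Omega(B^{1/4-\delta}\sqrt{TN/M})$, provided $M\le N$ and $T$ is large. In this range, collaboration divides the effective number of items by $M$ when everyone is honest, but only by about $\sqrt M$ when one user in a hundred is not. The upper bound rests on a container lemma for low-rank matrices, and the lower bound on Ruzsa--Szemer\'edi graphs. The results are statistical: our algorithm takes exponential time.
\end{abstract}

\section{Introduction}

A recommendation system can serve a user who has tried few items because it learns from everybody else. Jain and Pal \cite{JP} formalized this as online low-rank matrix completion. Each of $M$ users receives one of $N$ items in each of $T$ rounds, and the mean rewards form a matrix of rank $r$. With enough users, they obtained regret $\widetilde O(T^{2/3})$ for incoherent, well-conditioned matrices of constant rank, and $\widetilde O(\sqrt T)$ for rank one. They asked whether the second rate extends to every rank, and whether the stochastic model of the feedback can be relaxed.

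The second question matters because no real population is exactly low rank. Some users have tastes that fit no model, and some accounts exist only to manipulate the system. When the honest users share their preferences, a constant fraction of dishonest users costs little, because any honest user can check a claim that an item is good \cite{AK}. When preferences differ, this check is unavailable. An item that disappoints one user may really be the best item of another.

We determine how much of the benefit of collaboration survives. The answer is governed by the fourth root of the number $B$ of dishonest users.

\medskip\noindent\textbf{Our Techniques and Contributions:} Below, $\widetilde O(\cdot)$ hides a polynomial in $r$ and $\log(MNT)$.
\begin{itemize}[leftmargin=*,noitemsep]
\item We propose \textsc{Coral} (COntainers for Robust collAborative Learning). Its regret is $\widetilde O\big((1+B)^{1/4}\sqrt{T(1+N/M)}\big)$ for every bounded rank-$r$ matrix and every $0\le B\le M$ (Theorem~\ref{thm:main}). At $B=0$ this is the general-rank rate asked for in \cite{JP}. Our main subject is the dependence on $B$.
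\item We prove that the exponent $1/4$ cannot be lowered (Theorem~\ref{thm:lb}(i)). The hard instances need no adaptive behaviour: the dishonest users simply have fixed rows outside the low-rank model.
\item In the regime $M,N\gg T$ emphasized in \cite{JP}, we show that any constant fraction of such users forces regret $T^{4/7-\delta}$ at some constant rank (Theorem~\ref{thm:lb}(ii)). So no guarantee of the form $\mathsf{polylog}(M+N)\sqrt T$ for all bounded low-rank matrices can be robust.
\end{itemize}

\noindent\textbf{Technical Challenges:} We reduce regret minimization to finding, for most users, an item that improves on their current one. Such \emph{targets} may be rare, and each may concern a single user. Honest users who hit one by chance are then outnumbered by dishonest users who claim to have done so, and no single claim can be checked.

Low rank helps because the targets cannot be placed arbitrarily. We show that most of them lie in a small set of entries, a \emph{container}, which has a short description given the data. Claims can therefore be treated as votes for containers. A container with $N/s$ entries per user has a description of about $s$ bits, so it takes about $s$ honest votes to recognize. About $s$ disjoint containers compete with it, and the dishonest users can give each of them $B/s$ votes. The two quantities balance at $s=\sqrt B$. This multiplies the cost of exploration by $\sqrt B$, and the regret by $B^{1/4}$.

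\subsection{Related Works}

Regret of order $\sqrt T$ is known for clustered users \cite{PSSJ,Lee,LZ}, and gap-dependent bounds are known under a separability assumption \cite{BP}. Lee et al.\ \cite{Lee} pose the general-rank problem for users who arrive one at a time. In that model, Jedra et al.\ \cite{Jedra} prove a bound for incoherent, well-conditioned matrices that corresponds to $\widetilde O(N^{1/4}\sqrt T)$ per user when $M\asymp N$. All users are honest in these works. In the model of \cite{JP}, Theorem~\ref{thm:main} gives $\widetilde O(N^{1/4}\sqrt T)$ for $M\asymp N$ with any number of dishonest users and no spectral assumptions.

Awerbuch and Kleinberg \cite{AK} introduced collaborative bandits with dishonest users, and compare a coalition of honest users with its best common item. Work on Byzantine multi-agent bandits, such as \cite{Vial,Jad}, likewise gives the honest agents a common reward model. Chen et al.\ \cite{CXCS} study offline completion of an incoherent matrix with corrupted columns, motivated by manipulation of recommender systems.

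Several of our tools are classical. Describing a container by a small fingerprint goes back to Kleitman and Winston \cite{KW}. Lemma~\ref{lem:span} combines barycentric spanners \cite{AKspan} with the sampling lemma of geometric optimization \cite{GW}. Reading a column after seeing a surprising entry is as in \cite{KS}. We also use random stopping \cite{HW}, specialists \cite{FSSW} and a Winnow-type update \cite{Lit}. The graphs in our lower bound follow the sphere constructions of \cite{Beh,RS,AMS}. We prove the versions that we need.

\section{Problem Definition}

\paragraph{Notations:} Let $[m]=\{1,\dots,m\}$ and $n=M+N$. A \emph{sample at rate $p$} of a finite set contains each element independently with probability $\min(p,1)$. We identify users with rows and items with columns. A set of entries has \emph{width} at most $k$ if it has at most $k$ entries in each row.

\medskip
An unknown set $\ca H\subseteq[M]$ of at least $M-B$ users is \emph{honest}. Their mean rewards form an unknown matrix $P\in[-1,1]^{\ca H\times[N]}$ of rank at most $r$. The algorithm knows $M,N,T,r$ and the bound $B\le M$. In round $t$ it recommends an item $\rho_i(t)$ to every user $i$. An honest user reports $P_{i\rho_i(t)}$ plus i.i.d.\ zero-mean $1$-sub-gaussian noise.

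The dishonest users report arbitrary numbers. They may collude, randomize and adapt. They know $P$, $\ca H$, the algorithm, and every recommendation made so far to a dishonest user. They do not see the recommendations made to honest users. The regret is
\[
\Reg(T)=\frac1M\,\E\sum_{i\in\ca H}\sum_{t\in[T]}\Big(\max_{j}P_{ij}-P_{i\rho_i(t)}\Big).
\]

\begin{rmk}
For $B=0$ this is the problem of \cite{JP}, where a lower bound of $\Omega(\sqrt{TN/M})$ is proved. Running a separate bandit algorithm for each user gives $\widetilde O(\sqrt{TN})$ for every $B$.
\end{rmk}

\section{Preliminaries}\label{sec:prelim}

For the upper bound we may assume $B\ge1$ and $1\le r\le\min(M,N)$. Set
\[
D=r+2,\qquad \gamma=\frac1{30D^2},\qquad \lambda=\lceil C_0\,r\log(2MNT)\rceil,
\]
where $C_0$ is a large absolute constant. We write $x\approx_\eta y$ if $|x-y|\le\eta(1+|y|)$.

For a sum $S$ of independent indicators we use the Chernoff bounds $\Pr[S\ge2\mu]\le e^{-\mu/3}$ if $\E S\le\mu$, and $\Pr[S\le\mu/2]\le e^{-\mu/8}$ if $\E S\ge\mu$. ``With high probability'' (w.h.p.) means except with probability $\poly(\lambda MNT)e^{-\Omega(\lambda)}$. All quantities that we bound in expectation are at most $\poly(\lambda MNT)$, so we omit the negligible contribution of the exceptions.

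Most of our work concerns the following problem.

\begin{defn}[Search problem]\label{def:search}
We are given a finite set $\Sigma\subset\R^{r+1}$ with $\log_2|\Sigma|\le\lambda/2$. There are an unknown matrix $Y\in\R^{\ca H\times[N]}$ and unknown vectors $u_i,v_j\in\Sigma$ with
\begin{equation}\label{eq:model}
\ip{u_i}{v_j}\approx_\gamma Y_{ij}\qquad\text{for all }i\in\ca H,\ j\in[N].
\end{equation}
A query to $(i,j)$ returns $Y_{ij}$ if $i$ is honest, and an arbitrary value otherwise. A batch of length $\ell$ makes at most $\ell$ queries in each row. Given the past, the dishonest answers in a batch are independent of the fresh randomness used for the honest rows in that batch.

An entry or answer is \emph{good} if it is at least $1/8$. A \emph{target} is an entry of an honest row with $Y_{ij}\ge1$. A \emph{vote} is an answer that is at least $1$.
\end{defn}

Initially all rows are \emph{active}. The algorithm may declare a row \emph{served} after it has given a good answer, or it may \emph{abandon} the row. In both cases the row becomes inactive and its entries are dropped from all sets under consideration. A row \emph{fails} if it contains a target and is never served.

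Our procedures have a budget parameter $Q\ge\lambda$. When a sample has at most $\mu$ entries per row in expectation, where $\mu\ge\lambda$, we allot it a batch of length $2\mu$, which suffices w.h.p.

Given a set $\Gamma$ of width at most $k$, the procedure $\textsc{Probe}(\Gamma,k)$ queries a sample of $\Gamma$ at rate $\lambda Q/k$ and serves every row that gives a good answer. Afterwards, w.h.p.,
\begin{equation}\label{eq:probe}
\text{every active honest row has fewer than $k/Q$ good entries in $\Gamma$.}
\end{equation}
In particular, no target remains in $\Gamma$ if $k\le Q$.

The next three lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:span}
Let $(A_x)_{x\in\ca X}$ be a finite family of finite subsets of $\R^D$. Say that $\Omega\subseteq\ca X$ \emph{spans} $x$ if, for all $w\in\R^D$,
\[
\max_{a\in A_x}|\ip aw|\le D\max_{x'\in\Omega}\max_{a\in A_{x'}}|\ip aw|,
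\]
where an empty maximum is $0$. A sample at rate $p$ fails to span at most $D/p$ elements in expectation.
\end{lemma}

\begin{defn}[Container]\label{def:container}
Let $\Gamma$ be a set of entries with values $Z_{ij}$, partitioned into \emph{blocks} that each lie in one column. A \emph{fingerprint} consists of a set of blocks called \emph{anchors}, a vector $\tilde v_\beta\in\Sigma$ for each anchor $\beta$, a set of entries called \emph{witnesses}, and a set of \emph{muted} rows. Put $\ca U_i=\emptyset$ for muted rows. For all other rows $i$ and all blocks $\beta$, put
\begin{align*}
\ca U_i&=\{u\in\Sigma:\ \ip u{\tilde v_{\beta'}}\approx_{3\gamma}Z_{ij}\text{ whenever $(i,j)$ lies in an anchor $\beta'$}\},\\
\ca V_\beta&=\{v\in\Sigma:\ \ip uv\approx_{3D\gamma}Z_{i'j}\text{ for all witnesses $(i',j)\in\beta$ and all $u\in\ca U_{i'}$}\}.
\end{align*}
The \emph{container} $\ca C$ of the fingerprint consists of the entries $(i,j)$ for which $\ip uv\ge1/2$ for some $u\in\ca U_i$ and $v\in\ca V_\beta$, where $\beta$ is the block of $(i,j)$.
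\end{defn}

The container depends on $Z$ only through the anchors and witnesses in rows that are not muted.

\begin{lemma}[Container lemma]\label{lem:container}
Fix a set $R$ of honest rows, the values $Z$ on these rows, and a set $\ca T\subseteq\Gamma$ of targets in these rows. Let the anchors be the blocks met by a sample of $\ca T$ at rate $p_1$, each with the true vector $v_j$ of its column. The muted rows may depend on this sample. Suppose that every witness lies in a muted row or in $R$. Suppose also that, given the sample and the muted rows, the witnesses in $R$ form a sample at rate $p_2$ within each block. Then, in expectation,
\begin{enumerate}[label=(\alph*),noitemsep]
\item at most $D|R|p_2/p_1$ entries $(i,j)\in\ca T$ with $u_i\in\ca U_i$ lie outside $\ca C$;
\item in each block, at most $D/p_2$ entries $(i,j)\in\ca C$ with $i\in R$ have $Z_{ij}<1/4$.
\end{enumerate}
\end{lemma}

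To run an online learner on a set of entries \emph{at rate} $q<1$, give each entry an independent uniform time in $[0,1]$. Query the entries with time at most $q$ in one batch, and feed the answers to the learner in order of time. Output its state at an independent uniform time $\tau\in[0,q]$.

\begin{lemma}\label{lem:stop}
Suppose that $Y$ and the answers fed before time $t$ determine a set $\ca M_t$ of entries in honest rows that have not yet been fed. Call it a \emph{mistake} when an entry of $\ca M_t$ is fed at time $t$. Then $\E|\ca M_\tau|\le\E[\text{number of mistakes up to time }q]/q$.
\end{lemma}

\section{SIFT Algorithm}\label{sec:sift}

Our first algorithm removes targets for as long as honest votes outnumber dishonest ones. It repeatedly replaces a set of entries by the small container that captures the most votes. Eventually the set is narrow enough to be read in full.

\begin{algorithm}[t]
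\caption{$\textsc{Sift}(\Gamma,k_0)$, for a set $\Gamma$ of width at most $k_0$}\label{alg:sift}
\begin{algorithmic}[1]
\STATE Set $X_0=\lambda^{17}(Bk_0+N)/Q$.
\FOR{$X=MN,\,MN/2,\,MN/4,\dots$ with $X\ge\max(X_0,1)$, taking each value $\lambda$ times}
\STATE Start a \emph{descent} with $\Gamma'=\Gamma$.
\LOOP
\STATE Let $k\ge1$ be the least power of two that bounds the width of $\Gamma'$. Run $\textsc{Probe}(\Gamma',k)$. If $k\le Q$, end the descent.
\STATE Let $A$ be the set of rows with more than $k/2$ entries in $\Gamma'$, and $\Gamma_A$ the part of $\Gamma'$ in these rows. If $|A|<\lambda^5N/Q$, abandon these rows and return to Step 5.
\STATE Set $q=Q/k$ and $h=\lambda^{12}N/k$. Cut each column of $\Gamma_A$ into as few blocks of size at most $\lceil|A|k/N\rceil$ as possible.
\STATE \emph{Poll}: query a sample of $\Gamma_A$ at rate $q$, and ignore rows with more than $\lambda$ votes. Keep each remaining vote with probability $h/(qX)$, up to a total of $4h$.
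\STATE Abandon the rows with more than $Q$ entries in the blocks of the kept votes. Query the other entries of these blocks.
\STATE Draw witnesses from $\Gamma_A$ at rate $\lambda^5N/(|A|k)$, and query those in active rows.
\STATE Consider all fingerprints with these witnesses whose anchors are among the blocks of Step 9, and which mute the abandoned rows and at most $B$ others. The \emph{candidates} are the empty set and those of their containers that have size at most $|A|k/4$.
\STATE Poll again, without thinning. In $\Gamma'$, replace $\Gamma_A$ by a candidate that misses the fewest votes.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sift}
Algorithm~\ref{alg:sift} uses batches of total length at most $\lambda^6Q$ and abandons at most $\lambda^{17}n/Q$ rows. W.h.p.\ it leaves at most $\lambda^{17}(Bk_0+N)/Q$ targets in $\Gamma$.
\end{thm}

The proof is in Appendix~\ref{app:sift}.

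\begin{rmk}
On the whole matrix we have $k_0=N$, so \textsc{Sift} alone needs a budget proportional to $B$. It needs only $\sqrt B$ on a set of width $N/\sqrt B$. The next section shows how to reach such a set while the dishonest votes are in the majority.
\end{rmk}

\section{CORAL Algorithm}\label{sec:coral}

\textbf{Algorithm Overview:} Let $\kappa=n\sqrt B/M$ and $k_\star=N/\sqrt B$. Fix $\xi\in[1/(\lambda T),1/\lambda]$, which will control the fraction of failing rows, and set $Q=\kappa/\xi$. Then
\begin{equation}\label{eq:Q}
Q\ge\lambda\sqrt B\qquad\text{and}\qquad n\sqrt B/Q=\xi M.
\end{equation}

We want a container of width $k_\star$ with a fingerprint of about $\sqrt B$ bits. Such a fingerprint is too short to name the dishonest rows. We also cannot query its anchors, because we cannot tell them from false claims. We therefore first build an estimate $\widehat Y$ of the whole matrix, on which any fingerprint can be evaluated without further queries. Call an entry of an honest row \emph{wrong} if $\widehat Y_{ij}\approx_\gamma Y_{ij}$ is false.

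\begin{lemma}\label{lem:estimate}
There is a procedure \textsc{Estimate} that returns $\widehat Y$ on all active rows such that, w.h.p., every column has at most $64\lambda n/Q$ wrong entries. Its batches have total length $\poly(\lambda)Q/\xi$. In expectation, it makes $\poly(\lambda)MQ$ queries in honest rows and abandons at most $\lambda\xi M$ honest rows.
\end{lemma}

Now apply Definition~\ref{def:container} with $Z=\widehat Y$, with whole columns as blocks, and with no muted rows. Allow at most $2\lambda^4\sqrt B$ anchors. As witnesses, allow all entries of a \emph{committee} of at most $2\lambda^2\sqrt B$ rows. From each resulting container, delete the rows in which it has more than $k_\star$ entries. Let $\ca F$ be the family of sets so obtained. Counting fingerprints gives $\log_2|\ca F|\le\lambda^6\sqrt B$.

\begin{lemma}\label{lem:family}
Suppose that $\widehat Y$ is as in Lemma~\ref{lem:estimate} and that every active honest row has fewer than $N/Q$ good entries. Let $R$ be the set of active rows that contain a target, and fix one target $(i,\pi(i))$ for each $i\in R$. Then some $\ca C^\star\in\ca F$ contains all but $|R|/2+\lambda^6\xi M$ of these targets.
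\end{lemma}

We do not try to identify $\ca C^\star$. We keep a set $\Gamma$ that covers many rival containers at once, and halve its width repeatedly.

The procedure $\textsc{Halve}(\Gamma,k)$ runs the following learner on $\Gamma$ at rate $Q/k$. Every member of $\ca F$ starts with weight $1$. Let $\Gamma_t$ be the set of entries of $\Gamma$ that are contained in at least a $2k_\star/k$ fraction of the weight at time $t$. When the first vote of a row arrives and lies outside $\Gamma_t$, double the weight of every member that contains it. The procedure serves all rows that voted and returns $\Gamma_\tau$. Members of $\ca F$ have width at most $k_\star$, so $\Gamma_\tau$ has width at most $k/2$.

Before each halving we run \textsc{Sift}. This limits the number of honest votes, which could otherwise drown out the targets in $\ca C^\star$ just as dishonest votes do.

\begin{algorithm}[t]
\caption{\textsc{Coral}}\label{alg:coral}
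\begin{algorithmic}[1]
\STATE Give each user an arbitrary \emph{current item}.
\FOR{phases $\epsilon=1/2,1/4,\dots$, and within each phase for scales $\Delta=1/2,1/4,\dots,\epsilon$}
\STATE Repeat $33$ times: run $\textsc{Search}(\xi)$ with $\xi=\epsilon/(\lambda\Delta)$, and move every served user to the good item found. Here $Y_{ij}$ estimates the gain of item $j$ over the current item of $i$, in units of $\Delta$ (see Appendix~\ref{app:coral}).
\ENDFOR
\item[] \textbf{Procedure} $\textsc{Search}(\xi)$
\FOR{$\lambda$ passes}
\STATE Let $\Gamma$ be the set of all entries of active rows, and set $k=N$.
\STATE Run $\textsc{Probe}(\Gamma,k)$ and \textsc{Estimate}, and form $\ca F$. Run $\textsc{Sift}(\Gamma,k)$.
\WHILE{$k>\max(Q,4k_\star)$}
\STATE Set $\Gamma\leftarrow\textsc{Halve}(\Gamma,k)$ and $k\leftarrow k/2$. Run $\textsc{Sift}(\Gamma,k)$.
\ENDWHILE
\STATE Run $\textsc{Probe}(\Gamma,k)$.
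\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
$\textsc{Search}(\xi)$ uses batches of total length $\poly(\lambda)\kappa/\xi^2$. In expectation, it makes $\poly(\lambda)M\kappa/\xi$ queries in honest rows, and at most $\lambda^{21}\xi M$ rows fail.
\end{lemma}

This gives our main result, which is proved with the three lemmas above in Appendix~\ref{app:coral}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $0\le B\le M$, every honest set of size at least $M-B$, every $P\in[-1,1]^{\ca H\times[N]}$ of rank at most $r$, and every strategy of the dishonest users, Algorithm~\ref{alg:coral} has
\[
\Reg(T)\le C\big(r\log(3MNT)\big)^{C}\,(1+B)^{1/4}\sqrt{T\Big(1+\frac NM\Big)}.
\]
\end{thm}

\begin{rmk}[Arbitrary reward matrices]
The choice $B=M$ is always valid. With it, consider any reward matrix in $[-1,1]^{M\times N}$, with no assumption on its rank. Then every group of users whose rows have rank at most $r$ has total expected regret $\widetilde O(M^{3/4}\sqrt{(M+N)T})$. The algorithm is the same for all groups.
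\end{rmk}

The dependence on $B$ cannot be improved. The following theorem is proved in Appendix~\ref{app:lb}.

\begin{thm}\label{thm:lb}
Fix an integer $d\ge8$ and let $r=(d+6)^2$. The following lower bounds hold for the worst-case regret of every algorithm, even if every user has a fixed row of means in $[-1,1]^N$ and standard Gaussian noise.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $2\le B\le M\le N$ and $T\ge C_dN^4$, then $\Reg(T)\ge c_d\,B^{1/4-1/d}\sqrt{TN/M}$.
\item For every $\beta\in(0,1]$ there is a sequence of problem sizes with $N=M+1$, $B\le\beta M$, $T\to\infty$ and $M/T\to\infty$, along which $\Reg(T)\ge c_{d,\beta}\,T^{4/7-1/d}$.
\end{enumerate}
\end{thm}

\section{Conclusions}

We showed that $B$ dishonest users multiply the regret of online low-rank matrix completion by at most about $B^{1/4}$, and that no smaller exponent works for all constant ranks. The bounds match when $M\le N$ and the horizon is long, up to $\poly(r,\log MNT)\,B^{O(1/\sqrt r)}$. We have not determined the optimal regret for $M\gg N$, for short horizons, or for small ranks, and we have not optimized the polynomial factor. \textsc{Coral} enumerates exponentially many hypotheses, so it would be interesting to know what polynomial time allows. It also remains open whether the bound holds when the dishonest users can watch the recommendations made to everyone else.

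\appendix

\section{Missing Proofs in Section \ref{sec:prelim}}\label{app:prelim}

We use the following fact \cite{AKspan}. From a finite set of vectors, choose a basis of its span with maximum volume. By Cramer's rule, every vector of the set is a combination of this basis with coefficients in $[-1,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:span}]
For $p\ge1$ every element is spanned, so let $p<1$ and let $\Omega$ be the sample. Apply the fact to $\bigcup_{x\in\Omega}A_x$. The basis comes from at most $D$ elements of $\Omega$, and every other $x\in\Omega$ is spanned by $\Omega\setminus\{x\}$. The event $x\in\Omega$ is independent of $\Omega\setminus\{x\}$, so
\[
D\ge p\sum_x\Pr[\Omega\setminus\{x\}\text{ does not span }x]\ge p\sum_x\Pr[\Omega\text{ does not span }x].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:container}]
(a) By \eqref{eq:model}, a target has $\ip{u_i}{v_j}\ge1-2\gamma\ge1/2$. So it suffices to count the entries $e=(i,j)\in\ca T$ with $v_j\notin\ca V_\beta$, where $\beta$ is the block of $e$.

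Fix $i'\in R$. Let $A_e=\{(v_j,-Z_{i'j})/(1+|Z_{i'j}|)\}$ if $(i',j)\in\beta$, and $A_e=\emptyset$ otherwise. For $u\in\ca U_{i'}$ and $w=(u,1)$, every sampled vector $a$ has $|\ip aw|\le3\gamma$. Hence, if $e$ is spanned and $(i',j)\in\beta$, then $\ip u{v_j}\approx_{3D\gamma}Z_{i'j}$ for all $u\in\ca U_{i'}$.

Muted rows impose no constraint on $\ca V_\beta$. So $v_j\notin\ca V_\beta$ requires a row $i'\in R$ for which $e$ is not spanned and $(i',j)$ is a witness. By Lemma~\ref{lem:span}, the expected number of such pairs $(i',e)$ is at most $|R|\cdot(D/p_1)\cdot p_2$.

(b) Condition on the anchors and the muted rows, and fix a block $\beta$. For $(i,j)\in\beta$ with $i\in R$, let
\[
A_{(i,j)}=\{(u,-Z_{ij})/(1+|Z_{ij}|):u\in\ca U_i\}.
\]
Suppose that the witnesses span $(i,j)$. Taking $w=(v,1)$ gives $\ip uv\approx_{3D^2\gamma}Z_{ij}$ for all $u\in\ca U_i$ and $v\in\ca V_\beta$. Since $3D^2\gamma=1/10$, the inequality $Z_{ij}<1/4$ then forces $\ip uv<3/8$, and so $(i,j)\notin\ca C$. Lemma~\ref{lem:span} bounds the number of entries that are not spanned.
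\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Condition on the times and answers in the dishonest rows. The times in the honest rows remain independent and uniform. An honest entry that has not arrived before time $t$ arrives at rate $1/(1-t)\ge1$. So the expected number of mistakes is at least $\int_0^q\E|\ca M_t|\,dt=q\,\E|\ca M_\tau|$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:sift}}\label{app:sift}

\begin{proof}[Proof of Theorem~\ref{thm:sift}]
\textbf{Cost.} A candidate has more than $k/2$ entries in fewer than $|A|/2$ rows. So each iteration of the loop halves $|A|$ or lowers $k$. A descent therefore has at most $\lambda^2$ iterations, and the algorithm has at most $\lambda^4$. Each iteration has length $O(\lambda Q)$. The blocks of Step 9 contain at most $4h(|A|k/N+1)\le4\lambda^{12}n$ entries, so an iteration abandons at most $4\lambda^{12}n/Q$ rows. This proves the first sentence of the theorem.

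\textbf{One iteration.} Suppose that $\Gamma'$ contains at most $X$ targets. We claim that, with probability at least $1-3\lambda^{-3}$, Step 12 deletes at most $8X\lambda^{-3}$ targets of active rows. Since $k\le2k_0$ and $X\ge X_0$,
\begin{equation}\label{eq:mu}
\mu:=qX\lambda^{-3}\ge\lambda^{14}(B/2+N/k)\ge10\lambda(3h+B).
\end{equation}

By \eqref{eq:probe}, an honest row casts less than one vote per poll in expectation, so w.h.p.\ no honest row is ignored. The dishonest rows contribute at most $\lambda B$ votes. The expected number of kept votes is thus at most $h+\lambda Bh/(qX)\le2h$. As $h\ge\lambda$, the cap of $4h$ is w.h.p.\ not reached. Up to these exceptions, the kept honest votes are a sample of the targets in $\Gamma_A$ at rate $p_1=h/X$.

Consider the fingerprint whose anchors are the blocks of these honest votes, with their true vectors, and which mutes the dishonest and abandoned rows. Let $\ca C$ be its container. By \eqref{eq:model}, $u_i\in\ca U_i$ for every row that is not muted. Apply Lemma~\ref{lem:container} with $Z=Y$, $R=A\cap\ca H$ and $p_2=\lambda^5N/(|A|k)$, and recall that $D\le\lambda$.
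\begin{itemize}[noitemsep]
\item By (a), $\ca C$ misses at most $X\lambda^{-6}$ targets of active rows in expectation.
\item There are at most $2N$ blocks. By (b), $\ca C$ has at most $2|A|k\lambda^{-4}$ entries with $Y_{ij}<1/4$ in expectation.
\item By \eqref{eq:probe}, $\ca C$ has at most $|A|k/Q\le|A|k/8$ other entries.
\end{itemize}
By Markov's inequality, with probability at least $1-2\lambda^{-3}$ the set $\ca C$ is a candidate and misses at most $X\lambda^{-3}$ targets.

The candidates are fixed before the second poll, and there are at most $e^{\lambda(3h+B)}\le e^{\mu/10}$ of them by \eqref{eq:mu}. W.h.p.\ $\ca C$ misses at most $2\mu$ honest votes, and hence at most $2\mu+\lambda B\le3\mu$ votes in all. A candidate that misses more than $8X\lambda^{-3}$ targets misses more than $4\mu$ votes, except with probability $e^{-\mu}$. A union bound proves the claim.

\textbf{Conclusion.} Suppose that $\Gamma$ contains at most $X$ targets when a descent starts. With probability at least $1-3/\lambda\ge1/2$, the descent deletes at most $8X/\lambda\le X/2$ targets of active rows from $\Gamma'$. Its final probe serves every row that still has a target in $\Gamma'$. In that case at most $X/2$ targets remain in $\Gamma$. W.h.p.\ this happens in one of the $\lambda$ descents with this value of $X$. By induction over $X$, fewer than $\max(X_0,1)$ targets remain at the end.
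\end{proof}

\section{Missing Proofs in Section \ref{sec:coral}}\label{app:coral}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
\textbf{The learner.} A hypothesis consists of a set $S\subseteq[M]$ and vectors $\tilde u_i,\tilde v_j\in\Sigma$ for all rows and columns. There are at most $2^{\lambda n}$ hypotheses, and each starts with weight $1$. A hypothesis is \emph{awake} at $(i,j)$ if $i\in S$, and then its value is $\ip{\tilde u_i}{\tilde v_j}$.

For an entry that has been fed, the learner predicts the answer it saw. Otherwise it predicts a weighted median of the awake values, or $0$ if their weight is zero. Suppose that an answer $y$ arrives and the prediction lies outside the interval $\{x:x\approx_\gamma y\}$. The learner then doubles the weights of the awake hypotheses inside the interval, and sets those of the other awake hypotheses to zero.

At least half of the awake weight lies outside the interval, so the total weight never grows. The hypothesis $(\ca H,(u_i),(v_j))$ is asleep on dishonest rows, and by \eqref{eq:model} it doubles at every mistake in an honest row. There are thus at most $\lambda n$ such mistakes. By Lemma~\ref{lem:stop}, a run at rate $q'$ leaves at most $\lambda n/q'$ wrong entries in expectation. If $q'\ge1$ we read all entries, and none is wrong.

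\textbf{The procedure.} Let $\theta=4\lambda n/M$ and $\ca J=[N]$. While $|\ca J|>Q$, set $q=Q/|\ca J|$ and run the stage below on the columns $\ca J$. To \emph{test} a row, query a fresh sample of it at rate $q$. A \emph{disagreement} is an answer $y$ for which $\widehat Y_{ij}\approx_\gamma y$ is false.
\begin{enumerate}[noitemsep]
\item Put all active rows in a pool. For $e=0,1,\dots,\lceil\log_2(1/\xi)\rceil$, run a new copy of the learner on the pool at rate $2^eq$ and test every row of the pool. Rows with at most $\theta$ disagreements keep their estimates and leave the pool. At the end, abandon the rows still in the pool.
\item Test all active rows again, and ignore rows with more than $4\theta$ disagreements. Every column with at most $8\theta M/|\ca J|$ remaining disagreements keeps its estimates and leaves $\ca J$.
\end{enumerate}
Once $|\ca J|\le Q$, read the remaining columns in full.

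\textbf{Accuracy.} W.h.p.\ every honest row that leaves the pool has at most $2\theta/q$ wrong entries in $\ca J$, and so is not ignored in Step 2. The column threshold equals $32\lambda n/|\ca J|\ge32\lambda$. A column with more than $64\lambda n/Q$ wrong entries has at least twice this many disagreements in expectation, so w.h.p.\ it stays in $\ca J$.

\textbf{Cost.} Step 2 counts at most $4\theta M$ disagreements, so it removes at least half of $\ca J$. Hence there are at most $\lambda$ stages. W.h.p.\ an honest row with at most $\theta/(2q)$ wrong entries leaves the pool. The expected number of honest rows in the pool after iteration $e$ is therefore at most
\[
\frac{\lambda n}{2^eq}\cdot\frac{2q}{\theta}=\frac M{2^{e+1}}.
\]
Iteration $e$ has length $O(2^eQ)$, so it makes $O(MQ)$ honest queries in expectation. A stage has length $O(Q/\xi)$ and abandons at most $\xi M$ honest rows in expectation.
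\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
We may assume $R\neq\emptyset$. Let $h=\lambda^4\sqrt B$, $s=\lambda^2\sqrt B$ and $E=64\lambda n/Q$. Choose the anchors as in Lemma~\ref{lem:container}, with $\ca T=\{(i,\pi(i)):i\in R\}$ and $p_1=h/|R|$. Choose the committee as an independent sample of $R$ at rate $p_2=s/|R|$. A target $(i,\pi(i))$ can be missed in three ways, and we bound the expected number for each.

First, we may have $u_i\notin\ca U_i$. An entry that is not wrong satisfies
\[
|\ip{u_i}{v_j}-\widehat Y_{ij}|\le2\gamma(1+|Y_{ij}|)\le3\gamma(1+|\widehat Y_{ij}|).
\]
So row $i$ must have a wrong entry in an anchor, and this affects at most $hE$ rows.

Second, the target may lie outside the container although $u_i\in\ca U_i$. By Lemma~\ref{lem:container}(a), this affects at most $|R|/\lambda$ rows.

Third, the container may have more than $k_\star$ entries in row $i$. An entry with $\widehat Y_{ij}\ge1/4$ is good or wrong. By Lemma~\ref{lem:container}(b), the container thus has at most $ND|R|/s+|R|N/Q+NE$ entries in the rows $R$. Dividing by $k_\star$ and using \eqref{eq:Q}, this affects at most $2|R|/\lambda+\sqrt BE$ rows.

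The total is at most $3|R|/\lambda+2hE\le3|R|/\lambda+\lambda^6\xi M$. W.h.p.\ there are at most $2h$ anchors and $2s$ committee rows, and then the truncated container belongs to $\ca F$. Some such outcome satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
A pass calls \textsc{Estimate} once and each other procedure at most $\lambda$ times. The bounds on length and on honest queries follow from Theorem~\ref{thm:sift} and Lemma~\ref{lem:estimate}. The same results show that at most $\lambda^{20}\xi M$ honest rows are abandoned in expectation.

Fix a pass, and take $R$, $\pi$ and $\ca C^\star$ from Lemma~\ref{lem:family}. Its hypothesis on good entries holds by \eqref{eq:probe}. Call $(i,\pi(i))$ \emph{marked} if it lies in $\ca C^\star$.

Consider a call $\textsc{Halve}(\Gamma,k)$, and let $V$ be the number of rows that vote. We have just run \textsc{Sift}, and $N/k\le\sqrt B$. Therefore
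\[
\E V\le B+\frac Qk\cdot\frac{\lambda^{17}(Bk+N)}Q\le3\lambda^{17}B.
\]
Let $\ca M_t$ be the set of marked entries of $\Gamma\setminus\Gamma_t$ whose rows have not voted before time $t$. Each mistake doubles the weight of $\ca C^\star$. Each of the at most $V$ updates multiplies the total weight by at most $1+2k_\star/k$. So there are at most $\log_2|\ca F|+3Vk_\star/k$ mistakes, and Lemma~\ref{lem:stop} gives
\[
\E|\ca M_\tau|\le\frac kQ\Big(\lambda^6\sqrt B+9\lambda^{17}\frac{Bk_\star}k\Big)\le\lambda^{18}\frac{N\sqrt B}Q\le\lambda^{18}\xi M.
\]
Every marked entry that this call removes from a row that stays active belongs to $\ca M_\tau$.

When the loop ends, either $k\le Q$ or $k\le4k_\star$. In the first case the last probe leaves no target in $\Gamma$. In the second, \textsc{Sift} leaves at most $\lambda^{17}(4Bk_\star+N)/Q\le5\lambda^{17}\xi M$ targets.

A row of $R$ that is still active after the pass is therefore unmarked, or lost its marked entry in a halving, or holds one of these last targets. In expectation there are at most $|R|/2+\lambda^{20}\xi M$ such rows. After $\lambda$ passes, at most $2^{-\lambda}M+2\lambda^{20}\xi M$ active rows contain a target, in expectation. Adding the abandoned rows completes the proof.
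\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whenever a user is not answering a query, we recommend the current item $a_i$. We pad phase $\epsilon$ so that it lasts at least $\kappa/\epsilon^2$ rounds. Every phase after the first that starts within the horizon then has $\epsilon\ge\frac12\sqrt{\kappa/T}$. In particular, all values of $\xi$ are in the permitted range.

\textbf{Implementing queries.} Before a call of \textsc{Search} at scale $\Delta$, recommend $a_i$ for $\lceil2^{10}\lambda/\Delta^2\rceil$ rounds, and let $b_i$ be the mean report. W.h.p.\ $|b_i-P_{ia_i}|\le\Delta/32$ for all honest $i$. Define $G_{ij}=(P_{ij}-b_i)/\Delta$.

To query $(i,j)$, recommend $j$ repeatedly. After $m$ rounds, let $y_m$ be the mean report minus $b_i$, divided by $\Delta$, and let $w_m=\sqrt{\lambda/m}/\Delta$. Stop and return $y_m$ as soon as $w_m\le\frac\gamma2(1+|y_m|)$. This takes $O(\lambda/(\gamma\Delta)^2)$ rounds, and we give every query a slot of this fixed duration. If an entry is queried again in the same call, we reuse its answer.

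Draw in advance the noise for all honest entries in this call. This fixes a matrix $Y$ that is independent of the random choices of \textsc{Search}. W.h.p.\ $|y_m-G_{ij}|\le w_m$ throughout, and so $G_{ij}\approx_{\gamma/2}Y_{ij}$.

The matrix $G$ has rank at most $r+1$ and entries of size $O(T)$. A maximum-volume basis of its rows gives a factorization with coordinates of size $O(T)$. Rounding these to a grid of spacing $c\gamma/(rT)$, for a small constant $c$, changes each product by at most $\gamma/2$. This gives \eqref{eq:model} with $\log_2|\Sigma|\le\lambda/2$. During a batch, the recommendations to a dishonest user depend only on earlier batches and on that user's own queries and reports. So all requirements of Definition~\ref{def:search} hold.

\textbf{Cost of a query.} If an honest query has not stopped after $m$ rounds, then $w_m>\frac\gamma2(1+|G_{ij}|-w_m)$, and hence $w_m>\frac\gamma3(1+|G_{ij}|)$. The query thus lasts at most $1+9\lambda/(\gamma\Delta(1+|G_{ij}|))^2$ rounds. Each round loses at most $\Delta(1+|G_{ij}|)\le4$ against the current item. So a query loses $\poly(\lambda)/\Delta$ in total, however bad the item is.

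\textbf{Progress in a phase.} Let $g_i=\max_jP_{ij}-P_{ia_i}$. If $g_i\ge2\Delta$, then the best item has $G_{ij}\ge2-1/32$ and is a target. A good entry has $G_{ij}\ge1/10$, so moving to it lowers $g_i$ by at least $\Delta/16$. In particular, $g_i$ never increases.

At the first scale of a phase we have $g_i\le2=4\Delta$. A user who enters scale $\Delta$ with $g_i\le4\Delta$, and does not fail in its $33$ calls, leaves it with $g_i<2\Delta$. So at the end of the phase, $g_i\le4\Delta$ if the user first failed at scale $\Delta$, and $g_i\le2\epsilon$ if the user never failed. By Lemma~\ref{lem:search}, at that time
\[
\frac1M\,\E\sum_{i\in\ca H}g_i\le2\epsilon+\sum_\Delta33\cdot4\Delta\cdot\lambda^{21}\frac\epsilon{\lambda\Delta}\le\poly(\lambda)\,\epsilon.
\]

\textbf{Regret.} A call at scale $\Delta$ lasts $\poly(\lambda)\kappa/(\xi\Delta)^2=\poly(\lambda)\kappa/\epsilon^2$ rounds. Its honest queries lose $\poly(\lambda)M\kappa/(\xi\Delta)=\poly(\lambda)M\kappa/\epsilon$ in expectation against the current items. The current items have average gap $\poly(\lambda)\epsilon$ in expectation, by the previous phase, or trivially if $\epsilon=1/2$. A phase has $O(\lambda)$ calls, so it contributes $\poly(\lambda)\kappa/\epsilon$ to $\Reg(T)$.

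If a second phase starts, these contributions sum to $\poly(\lambda)\sqrt{\kappa T}$. Otherwise the regret is at most $\min(2T,\poly(\lambda)\kappa)\le\poly(\lambda)\sqrt{\kappa T}$. Since $\kappa=(1+N/M)\sqrt B$, the theorem follows.
\end{proof}

\section{Lower Bound (Proof of Theorem \ref{thm:lb})}\label{app:lb}

\paragraph{A low-rank graph with large induced matchings.} Let $m\ge1$ and $\ell\in\{0,7d\}$, and put $s=m^d$ and $S=m^\ell s$. Users and items have \emph{types} in $[m]^\ell\times[m]^d$. For a user type $(w,x)$ and an item type $(w',y)$, define the nonnegative integer
\[
f=\|w-w'\|^2+\big(\|x-y\|^2-\mu\big)^2.
\]
Here $\mu$ is the most frequent value of $\|x-y\|^2$ over $x,y\in[m]^d$. The matrix $f$ has rank at most $(\ell+2)+(d+2)^2$. Its entries are at most $1/g$, where $g=1/(8d^2m^4)$.

Call a pair of types an \emph{edge} if $f=0$. Each type lies in at most $s$ edges, and the number of edges is $E\ge Ss/(dm^2)$.

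Group the edges by the value of $x+y$. This gives at most $2^ds$ groups. Each group is an \emph{induced matching}: the user type of one of its edges and the item type of another never form an edge. To see this, note that such a pair would need the same $w$. If $x+y=x'+y'$, then $x-y'$ is the midpoint of $x-y$ and $x'-y'$. Both have squared norm $\mu$, so the midpoint has smaller norm unless $(x,y)=(x',y')$.

Cut the groups into matchings of size exactly $t=\lceil E/(2^{d+1}s)\rceil$, discarding at most $t-1$ edges from each group. We obtain $J$ edge-disjoint induced matchings with
\begin{equation}\label{eq:rs}
Jt\ge E/2,\qquad J\le2^{d+1}s,\qquad t\sqrt J\ge c_d\,S\sqrt s/m^2.
\end{equation}

\begin{lemma}\label{lem:lb}
Let $a\ge2s$ and $b\ge1$ be integers. Suppose that $M\ge Sa$, $N\ge Sb+1$, $B\ge Ss$ and $T\ge Jab\,(J(a+b)/g)^2$. Then every algorithm has worst-case regret $\Reg(T)\ge t\sqrt{JabT}/(100M)$.
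\end{lemma}

\begin{proof}
\textbf{The instances.} Let $\Delta=\sqrt{Jab/T}$, so that $\Delta\le g/(J(a+b))$. Take $a$ users and $b$ items of each type, with base means $-gf$. Add a \emph{safe} item with mean $\Delta/2$, and pad with zero rows and columns.

A \emph{configuration} $\omega$ declares each of the $Jt$ edges present or absent. Each present edge picks one user and one item of its two types. For a matching $c$, let $I_c$ be the set of items picked by its present edges. Let $U_c$ be the set of users who are picked by exactly one present edge overall, where that edge belongs to $c$. Users who lie in no $U_c$ are \emph{plain}. The means in configuration $\omega$ are the base means plus $\Delta$ on every rectangle $U_c\times I_c$.

For any one $c$, we may take the plain users and $U_c$ as the honest set. It excludes at most $Jt\le Ss\le B$ users, and its rows have rank at most $(\ell+2)+(d+2)^2+2\le r$. The observations do not depend on this choice of $c$.

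Suppose for a contradiction that the total honest regret $M\cdot\Reg(T)$ is at most $\ca R=t\Delta T/100$ for all $\omega$ and $c$. Comparing with the safe item gives two bounds on expected numbers of recommendations, valid in every configuration:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item plain users receive at most $2\ca R/\Delta$ recommendations along edges;
\item for each $c$, the plain users and $U_c$ together receive at most $2\ca R/g$ recommendations along pairs of types that are not edges.
\end{enumerate}

\textbf{Adding one edge.} Let the prior make each edge present independently with probability $1/2$, with uniform picks. Draw a uniform edge $e$ among the $Jt$ edges, and let $c$ be its matching. Draw $\omega$ from the prior conditioned on $e$ being absent, and draw a uniform user $i$ and item $j$ of the types of $e$. Let $\omega'$ be $\omega$ with $e$ present and picking $(i,j)$. Then $\omega'$ follows the prior conditioned on $e$ being present.

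Let $F$ be the event that no edge of $\omega$ picks $i$. Since $a\ge2s$, we have $\Pr[F]\ge1/2$. On $F$, the means in $\omega$ and $\omega'$ differ by $\Delta$ on
\[
\{(i,j)\}\ \cup\ (\{i\}\times I_c)\ \cup\ (U_c\times\{j\})
\]
and agree elsewhere, where $I_c$ and $U_c$ refer to $\omega$. The matching is induced, so the last two sets lie along non-edges.

Let $\nu$ be the expected number of recommendations in these three sets under $\omega$. Fix $\omega$, and sum $\nu$ over all triples $(e,i,j)$ for which $e$ is absent and $F$ holds. By (1), the first set contributes at most $2\ca R/\Delta$. Within one matching, an entry is counted at most $b$ times through the second set and at most $a$ times through the third. By (2), these contribute at most $2J(a+b)\ca R/g\le2\ca R/\Delta$. There are $Jtab$ triples in all, and conditioning on the absence of $e$ at most doubles probabilities. Hence
\[
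\E[\mathbf 1_F\,\nu]\le\frac{8\ca R}{Jtab\,\Delta}=\frac{0.08}{\Delta^2}\le0.08\,T.
\]

The Kullback--Leibler divergence between the observations under $\omega$ and under $\omega'$ is $\Delta^2\nu/2$. Let $\phi$ be the expected fraction of rounds in which $i$ does not receive $j$ under $\omega'$. On $F$, Pinsker's inequality gives $\phi\ge1-\nu/T-\Delta\sqrt\nu/2$. By Jensen's inequality,
\[
\E[\mathbf 1_F\,\phi]\ge\tfrac12-0.08-\tfrac12\sqrt{0.08}\ge\tfrac14.
\]

On $F$, user $i$ belongs to $U_c$ in $\omega'$, and every item other than $j$ has gap at least $\Delta/2$ for this user. Summing over edges, the users in $\bigcup_cU_c$ have total expected regret at least $Jt\cdot\frac12\cdot\frac14\cdot\frac{\Delta T}2$ under the prior. Their regret is also at most $J\ca R$. So $\ca R\ge t\Delta T/16$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(i) Take $\ell=0$ and $m=\lfloor(B/2)^{1/(2d)}\rfloor$, so that $S=s$ and $2s^2\le B\le M$. Take $a=\lfloor M/s\rfloor\ge2s$ and $b=\lfloor(N-1)/s\rfloor$. Then $ab\ge MN/(8s^2)$. By \eqref{eq:rs}, the horizon required in Lemma~\ref{lem:lb} is $O_d(N^4m^8/s)$, which is $O_d(N^4)$ because $d\ge8$. The lemma and \eqref{eq:rs} give
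\[
\Reg(T)=\Omega_d\Big(\frac{\sqrt s}{m^2}\sqrt{\frac{TN}M}\Big)=\Omega_d\Big(B^{1/4-1/d}\sqrt{\frac{TN}M}\Big).
\]

(ii) Take $\ell=7d$, $a=b=\lceil2s/\beta\rceil$, $M=Sa$, $N=M+1$ and $B=Ss\le\beta M$, and let $m\to\infty$. Lemma~\ref{lem:lb} applies with some $T=\Theta_{d,\beta}(m^{7d+8})$. Since $M\ge m^{9d}$, we have $M/T\to\infty$. The lemma and \eqref{eq:rs} give $\Reg(T)=\Omega_d(m^{d/2-2}\sqrt T)$. As a power of $T$, this has exponent
\[
\frac12+\frac{d-4}{14d+16}\ge\frac47-\frac1d.\qedhere
\]
\end{proof}

\end{document}
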